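# The price of thresholding under imperfect supervision: a square-law gap for Neyman–Pearson umbrella algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neyman–Pearson (NP) umbrella algorithms control the type I error with high probability by thresholding a black-box score. Yao, Rava, Tong and James adapted this design to label noise by moving the threshold. We show that, at small error levels, the design itself is suboptimal. Given $n$ corrupted observations per class, level $\alpha$ and violation rate $\delta$, put $b=\alpha\sqrt{n/(2\sigma_*^2\log(1/\delta))}$, where $\sigma_*$ is an explicit function of the corruption levels. Every valid threshold rule has power at most about $b^2$, whatever the score and however well separated the classes are. Yet for separated classes, power about $\min(b,1)$ is attainable from the same score, even by a deterministic classifier. No such gap exists with clean labels. More generally, we determine the best attainable power for every pair of class distributions, with the sharp constant as $\delta\to0$ and $n\alpha/\log(1/\delta)\to\infty$. The optimal classifier is a ramp rather than a step. A single algorithm, valid in finite samples for every score, attains this power whenever the score orders the likelihood ratio correctly.

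## 1 Introduction

A classifier for intrusion detection or screening often has to keep one kind of error below a very small level. The Neyman–Pearson (NP) paradigm formalizes this requirement: maximize power while keeping the type I error below $\alpha$ with probability at least $1-\delta$. When the labels are imperfect, the mislabeled observations can far outnumber the errors that the classifier is allowed to make.

The standard tool is the umbrella algorithm of Tong, Feng and Li (2018), which calibrates a threshold for an arbitrary score. Class-conditional noise does not change the family of likelihood ratio tests (Blanchard et al., 2016), so it is natural to keep the design and correct the threshold. Yao et al. (2021) did so. Their guarantee needs a slack of order at least $n^{-1/2}$ in the level.

Related work has followed two lines. *On the methodological side*, corrected thresholds were developed for open category detection by Liu et al. (2018) and for conformal classification by Sesia, Wang and Tong (2023). Zhang, Tian and Li (2026) obtained asymptotic NP guarantees with unknown noise under a density ratio model. *On the side of lower bounds*, the closest work is Oliveira and Saporito (2026). They calibrate thresholds from mixtures with known proportions and prove that $n^{-1/2}$ is the minimax rate for estimating the error at a fixed threshold. As they note, this does not bound the performance of a valid rule. We know of no earlier result that determines the attainable power, or that asks whether a threshold attains it.

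This paper answers both questions. First, we prove a ceiling on the power of all valid threshold rules. Second, we find the optimal power over all valid procedures, for each distribution and with its sharp constant, and give an algorithm that attains it. For separated classes the ceiling is the *square* of the optimum: when 50% power is achievable, no threshold rule exceeds 25% asymptotically. Finally, we show that the zero-slack implementation recommended by Yao et al. can have a violation rate tending to one.

Several ingredients have precedents. Variance penalization goes back at least to Maurer and Pontil (2009). Bennouna and Van Parys (2021) proved its asymptotic optimality for data-driven decisions at a fixed distribution in the interior of a finite simplex. Our bounds are nonasymptotic and uniform over distributions, including the boundary of the noise model, where the gap is largest. Least favorable pairs come from robust testing (Huber, 1965), where tests that randomize over a range of likelihood ratios are also known (Levy, 2009). There the uncertainty set is assumed, whereas here it has to be derived from the validity requirement.

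Section 2 gives the model, Section 3 the algorithms and Section 4 the main results. Section 5 works out examples, and Section 6 is a discussion. The proofs are in the Appendix.

## 2 Notation and Corruption Model

Let $P=(P_0,P_1)$ be the distributions of the features in the two true classes. Let $f_0,f_1$ be their densities with respect to $P_0+P_1$, so that $f_0+f_1=1$. Unmarked integrals are taken against $P_0+P_1$.

A classifier is a measurable map $\phi:\mathcal X\to[0,1]$ giving the probability of predicting class 1. Its type I error is $P_0\phi=\int\phi\,dP_0$ and its power is $P_1\phi$. Write $\|\phi\|=\sup\phi$. The oracle power is $\beta^*=\max\{P_1\phi:P_0\phi\le\alpha\}$, where $\alpha\in(0,1)$.

**Assumption 1.** We observe independent i.i.d. samples of size $n$ from
$$\tilde P_j=m_jP_0+(1-m_j)P_1,\qquad j=0,1,$$
where $0\le m_1<m_0<1$ are known.

This is the model of Yao et al., with some noise present in corrupted class 0. Write $\tilde f_j$ for the density of $\tilde P_j$, and $\mathbb P_P$ for probability over the data and any auxiliary randomness. With $M=(1-m_0)/(m_0-m_1)$, the mixing is inverted by
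$$P_0=\sum_jc_j\tilde P_j,\quad P_1=\sum_jd_j\tilde P_j,\qquad (c_0,c_1)=(1+M,-M),\quad (d_0,d_1)=\frac{(-m_1,m_0)}{m_0-m_1}.\tag{1}$$
Note that $c_jd_j\le0$. Put $K=|c_0|+|c_1|$.

A procedure maps the data, possibly at random, to a classifier $\hat\phi$. It is **valid** if
$$\mathbb P_P(P_0\hat\phi>\alpha)\le\delta\quad\text{for every }P.$$
A valid procedure may output $\hat\phi\equiv1$ with probability $\delta$, so we state bounds on power in probability.

Put $L=\log(1/\delta)$ and $\kappa=\sqrt{2L/n}$, and define
$$\sigma^2(\phi)=\sum_jc_j^2\operatorname{Var}_{\tilde P_j}(\phi),\qquad \sigma_*^2=\sum_jc_j^2m_j(1-m_j),\qquad b=\frac{\alpha}{\kappa\sigma_*}.$$
Our main object is the value of a penalized NP problem:
$$\bar R(\phi)=P_0\phi+\kappa\sigma(\phi),\qquad B=B(P)=\sup\{P_1\phi:\bar R(\phi)\le\alpha\}.\tag{2}$$
The functional $\bar R$ is convex and positively homogeneous.

Throughout, $C$ denotes a constant that may change from line to line, and $\eta_0>0$ is a sufficiently small constant. Both depend only on $(m_0,m_1)$.

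**Assumption 2.** $\delta\le1/e$, $0<\eta\le\eta_0$, and $n\alpha\ge\eta^{-8}L$.

Here $\eta$ is a relative accuracy, and its exponent is not optimized. For fixed $\eta$, the condition has the same order as the minimum sample size of the clean-label umbrella algorithm. It gives $\kappa^2\le2\eta^8\alpha$, and in particular $\kappa\sigma_*\le1$.

Decomposing each variance according to the true class gives
$$\sigma(\phi)\ge\sigma_*|P_1\phi-P_0\phi|.\tag{3}$$
Hence $\bar R(\phi)\ge\kappa\sigma_*P_1\phi$ under Assumption 2. The constant classifier $\alpha$ is feasible in (2), so
$$\alpha\le B\le\min(\beta^*,b).\tag{4}$$

## 3 Methodology

### 3.1 Umbrella algorithms as threshold rules

A score is a measurable function $T:\mathcal X\to\mathbb R$. If it was trained on separate data, we condition on those data. A **threshold rule** outputs $\mathbf 1\{T>\hat t\}$, where $\hat t\in[-\infty,\infty]$ is any function of the two samples and auxiliary randomness. An umbrella algorithm must work with every base method, including one that returns a fixed function. Its calibration step must therefore be a valid threshold rule for each fixed $T$.

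Call $T$ *continuous* if it has no atoms under $P_0$ or $P_1$. Call it *ordered* if $f_1$ is almost everywhere a nondecreasing function of $T$. Let $\Psi$ be the set of classifiers that are nondecreasing functions of $T$, and let $B_T$ be the supremum in (2) restricted to $\Psi$.

With clean labels, thresholding loses nothing to first order. If $L\ge1$ and $n\alpha/L\to\infty$, the original umbrella algorithm leaves $(1-o(1))n\alpha$ class 0 scores above its threshold. For a continuous ordered score, its type I error is then $(1-o_{\mathbb P}(1))\alpha$. By concavity of the ROC curve, its power is $(1-o_{\mathbb P}(1))\beta^*$. The following example indicates informally what changes under noise.

**Example 1.** Let $P_0$ and $P_1$ be uniform on $[0,1]$ and $[1,2]$, and let $T(x)=x$. Above a threshold with power $\beta$ lie about $n(1-m_0)\beta$ observations wrongly labeled 0. Their number fluctuates on the scale $\sqrt{n\beta}$. True class 0 mass $\alpha$ in this region would add about $nm_0\alpha$ observations. Such mass can be ruled out only if $\beta\lesssim n\alpha^2/L$.

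Now predict class 1 with probability $\beta$ on all of $[1,2]$. The power is the same. But the standard error of the estimated type I error is proportional to $\beta$ instead of $\sqrt\beta$, so $\beta$ can be as large as order $\alpha\sqrt{n/L}$.

### 3.2 Algorithm 1: the ramp algorithm

The algorithm learns a monotone shape on a small part of the data. It then uses the rest to scale that shape down to a certified level.

> **Algorithm 1.** *Input:* the two samples, $T,\alpha,\delta,m_0,m_1,\eta$.
>
> 1. Split each sample into a shape part of size $n_{\rm s}=\lceil\eta n\rceil$ and a certification part of size $n_{\rm c}=n-n_{\rm s}\ge2$.
> 2. Form $\hat P_0,\hat P_1,\hat\sigma$ and $\hat R=\hat P_0+\kappa\hat\sigma$ by replacing each $\tilde P_j$ with the empirical distribution of its shape part. With $H=\eta^4n\alpha^2$, compute
> $$\hat\psi\in\arg\max\{\hat P_1\psi:\ \psi\in\Psi,\ \hat R(\psi)\le\alpha,\ \|\psi\|\,\hat P_1\psi\le H\}.$$
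> 3. Form $\check P_0$ and $\check\sigma$ in the same way from the certification parts, using unbiased sample variances. With $L'=\log(3/\delta)$, compute
> $$U=\check P_0\hat\psi+\check\sigma(\hat\psi)\sqrt{\frac{2L'}{n_{\rm c}}}+\frac{3K\|\hat\psi\|L'}{n_{\rm c}-1}.$$
>
> *Output:* $\hat\phi=\alpha\hat\psi/\max(U,\alpha)$.

In step 2 it suffices to consider step functions that jump only at observed scores. The problem is then finite-dimensional and compact, so a maximizer exists. For each fixed value of $\|\psi\|$ it is a second-order cone program. The last constraint prevents $\hat\psi$ from concentrating on a few extreme scores that happen to look favorable.

### 3.3 Algorithm 2: a deterministic classifier

Random predictions are undesirable in some applications. They can be avoided by randomizing once, during training, in the spirit of Cotter, Gupta and Narasimhan (2019).

> **Algorithm 2.** Write the output of Algorithm 1 as $g(T)$ with $g$ nondecreasing. Cut the real line at the $n$ corrupted class 0 scores into intervals $J_0,\dots,J_n$. Keep each $J_i$ independently with probability $(1-2\eta)\inf_{J_i}g$. Predict class 1 on the set $\hat A$ of points whose score lies in a kept interval.

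This classifier uses the same kind of cut points as an umbrella algorithm, but it selects many intervals in place of one half-line.

## 4 Theory

### 4.1 The limit of threshold rules

**Theorem 1.** *Under Assumptions 1 and 2, let $T$ be any score and $\hat\phi$ any valid threshold rule for $T$. For every $P$ and every $y\in[1/2,1)$,*
$$\mathbb P_P\Big(P_1\hat\phi>\frac{(1+4\eta)\,b^2}{y^2}\Big)\le\delta^{(1-y)^2}.$$

The ceiling involves neither $P$ nor $T$, so a better base classifier cannot raise it. The proof hides class 0 mass slightly above $\alpha$ among the highest class 1 scores. Every threshold with power above the ceiling must include all of this mass.

**Proposition 1.** *Under Assumptions 1 and 2, there is a valid threshold rule whose power is at least $\min(\beta^*,b^2)/C$ with probability at least $1-\delta$ whenever $T$ is continuous and ordered.*

For such scores, the best power of threshold rules is therefore of order $\min(\beta^*,b^2)$. By (4), this quantity is at least $B^2$.

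### 4.2 The limit of all procedures

The following counterpart of the Neyman–Pearson lemma explains why Algorithm 1 searches over monotone functions. Let
$$w_0=\sum_jc_j^2m_j,\qquad w_1=\sum_jc_j^2(1-m_j),\qquad \pi=\frac{w_1f_1}{w_0f_0+w_1f_1}.$$
Thus $\pi$ is the posterior probability of class 1 under a prior determined by the noise.

**Lemma 1.** *The supremum in (2) is attained by a nondecreasing function of $f_1$. In particular, $B_T=B$ for every ordered score. If $\alpha<B<1$, every maximizer is almost everywhere a ramp*
$$\phi^*=\min\{1,\max\{0,a\pi-a'\}\}$$
*with $0<a<\infty$ and $a'\in\mathbb R$.*

The next result shows that the penalty in (2), including its constant, is unavoidable. It applies to procedures that use the full features in any way, even procedures designed for one particular $P$.

**Theorem 2.** *Under Assumptions 1 and 2, for every valid procedure $\hat\phi$, every $P$ and every $y\in[1/2,1)$,*
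$$\mathbb P_P\Big(P_1\hat\phi>\frac{(1+4\eta)\,B(P)}{y}\Big)\le\delta^{(1-y)^2}.$$

Since $\hat\phi$ depends on the data, the proof needs one alternative pair that defeats all overly powerful classifiers at once. We obtain it from the dual of (2). The main difficulty is that perturbed corrupted distributions need not come from nonnegative class distributions. A truncation of the ramp resolves this.

**Remark 1.** The alternatives used in Theorems 1 and 2 change the corrupted densities by factors in $[1-\eta,1+\eta]$. Validity is needed only over such perturbations. So the bounds also apply to procedures that are valid only for continuous scores, or only under density bounds of the kind assumed by Yao et al. In Example 1, the alternative of Theorem 1 also preserves the stochastic ordering of the two score distributions.

### 4.3 Theoretical properties of Algorithms 1 and 2

**Theorem 3.** *Under Assumption 1, Algorithm 1 is valid for every score. If Assumption 2 also holds, then for every $P$ and $T$, with probability at least $1-\eta$,*
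$$P_1\hat\phi\ge(1-C\eta)\min\{1,\sqrt{\eta^5L}\}\,B_T.$$

Validity here has no remainder terms, and it needs no density or stochastic ordering conditions. For fixed $\eta$ and ordered scores, Theorems 2 and 3 match up to a constant factor.

**Proposition 2.** *Under Assumptions 1 and 2, suppose $T$ is continuous and $n\alpha\ge C\eta^{-2}L\log((n+1)/\delta)$ for a sufficiently large $C$. Then the outputs $\hat\phi$ and $\hat A$ of Algorithms 1 and 2 satisfy*
$$\mathbb P_P\big(P_0(\hat A)>\alpha\big)\le3\delta,\qquad \mathbb P_P\big(P_1(\hat A)<(1-3\eta)P_1\hat\phi-\eta\alpha\big)\le2\delta.$$

As the violation rate decreases, the constants match as well.

**Corollary 1.** *Fix $m_0,m_1$. Let $\alpha,\delta,P,T$ vary arbitrarily with $n$, subject to $\delta\to0$ and $n\alpha/L\to\infty$. Each of the following holds with probability tending to one.*

1. *Any given valid threshold rule has power at most $(1+o(1))b^2$.*
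2. *Any given valid procedure has power at most $(1+o(1))B$.*
3. *If $T$ is ordered, Algorithm 1 with $\eta=\max\{L^{-1/5},(L/(n\alpha))^{1/8}\}$ has power at least $(1-o(1))B$.*

*If moreover $T$ is continuous and $n\alpha/(L\log(n/\delta))\to\infty$, part 3 also holds for Algorithm 2, run with $\delta/3$ and with $\eta\to0$ sufficiently slowly.*

## 5 Examples

### 5.1 Separated classes

Suppose $P_1(A)=1$ and $P_0(A)=0$ for some set $A$. Then $\sigma(\mathbf 1_A)=\sigma_*$, so $\min(b,1)\mathbf 1_A$ is feasible in (2). By (4), $B=\min(b,1)$.

In Example 1, fix any $b\in(0,1)$ and take $\delta=1/n$ and $\alpha=b\kappa\sigma_*$. Section 3.1 and Corollary 1 give the following limits.

| Labels | Procedure | Limiting power |
|---|---|---|
| clean | original umbrella algorithm | $1$ |
| noisy | any valid procedure | at most $b$ |
| noisy | Algorithm 1 or Algorithm 2 | $b$ |
| noisy | any valid threshold rule, with any score | at most $b^2$ |

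Thresholding therefore loses a square. By Proposition 1, for continuous ordered scores it never loses more, up to a constant factor.

### 5.2 Gaussian classes

The gap does not depend on disjoint supports.

**Proposition 3.** *Fix $r>0$, $s\in(0,1)$ and $\delta\le1/e$. Let $P_0=\mathcal N(0,1)$, $P_1=\mathcal N(\sqrt{2r\log n},1)$ and $\alpha=n^{-s}$. Put $s_*=(\sqrt{1+2r}-\sqrt r)^2$ if $r<1/2$, and $s_*=1/2$ otherwise. If $s\le s_*$, then $\min(\beta^*,b^2)=\beta^*n^{o(1)}$. If $s>s_*$, then*
$$\min(\beta^*,b^2)=n^{1-2s+o(1)},\qquad B=n^{1-s-s_*+o(1)}.$$

With $T(x)=x$, thresholds attain the oracle exponent for $s\le s_*$. Beyond $s_*$, Algorithm 1 beats every valid threshold rule by a factor of at least $n^{s-s_*-o(1)}$. This range is nonempty for every $r>0$, because $s_*<1$.

### 5.3 The adjusted umbrella algorithm without slack

The algorithm of Yao et al. sorts $n$ corrupted class 0 scores as $t_{(1)}\le\dots\le t_{(n)}$ and thresholds at $t_{(k^*)}$, where
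$$k^*=\min\{k:\alpha_{k,\delta}-\max(\hat D(t_{(k)}),0)\le\alpha-\varepsilon\}.$$
Here $\alpha_{k,\delta}$ is the upper $\delta$-quantile of $\mathrm{Beta}(n-k+1,k)$. The function $\hat D$ is the empirical version of
$$D(t)=M\{\tilde P_1(T>t)-\tilde P_0(T>t)\},$$
computed from two further independent samples, whose sizes we take to be proportional to $n$. Their theorem requires $\varepsilon>0$, and they recommend $\varepsilon=0$ in practice. That choice is unsafe when $b$ is small.

**Proposition 4.** *Fix $\delta$, and let $n\alpha\to\infty$ and $n\alpha^2\to0$. Take $T(x)=x$ and*
$$P_1=\mathrm{Unif}[1,2],\qquad P_0=(1-x_n)\,\mathrm{Unif}[0,1]+x_n\,\mathrm{Unif}[1,2],\qquad x_n=\alpha^{1/2}n^{-1/4}.$$
*With $\varepsilon=0$ and the true corruption levels, the algorithm above satisfies $P_0\hat\phi/\alpha\to\infty$ in probability. In particular, its violation rate tends to one.*

In this example the score is ordered and both corrupted densities are uniformly bounded. The corrupted class 0 density is also uniformly bounded below on $[0,2]$.

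## 6 Discussion

Label noise leaves the oracle classifier unchanged, but it changes which classifiers can be certified. For fixed $\alpha$ and $\delta$ this distinction disappears as $n\to\infty$. It matters when $n\alpha^2\lesssim\log(1/\delta)$, which occurs at ordinary sample sizes. For instance, $m_0=0.9$, $m_1=0.1$, $n=10^4$, $\alpha=0.001$ and $\delta=0.05$ give $b\approx0.12$. Our unoptimized constants do not establish the size of the gap at these values, and we have not run simulations.

Suppose that only bounds $m_0\le m_0^\#<1$ and $0\le m_1^\#\le m_1$ are known. Theorems 1 and 2 still apply, because validity becomes a stronger demand. Algorithm 1 run with the bounds remains valid if $\tilde P_1(T>t)\ge\tilde P_0(T>t)$ for all $t$, as Yao et al. assume. Indeed, $U$ then bounds $\tilde P_0\hat\psi-M^\#(\tilde P_1\hat\psi-\tilde P_0\hat\psi)$, which is at least $P_0\hat\psi$ since $M^\#\le M$. We have not determined the sharp power in that setting. A second open question is how to train the score so as to maximize $B_T$.

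## References

- Bennouna, A. and Van Parys, B. P. G. (2021). Learning and decision-making with data: optimal formulations and phase transitions. arXiv:2109.06911.
- Blanchard, G., Flaska, M., Handy, G., Pozzi, S. and Scott, C. (2016). Classification with asymmetric label noise: consistency and maximal denoising. *Electron. J. Stat.* 10.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Choi, K. P. (1994). On the medians of gamma distributions and an equation of Ramanujan. *Proc. Amer. Math. Soc.* 121.
- Cotter, A., Gupta, M. and Narasimhan, H. (2019). On making stochastic classifiers deterministic. *NeurIPS*.
- Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36.
- Levy, B. C. (2009). Robust hypothesis testing with a relative entropy tolerance. *IEEE Trans. Inform. Theory* 55.
- Liu, S., Garrepalli, R., Dietterich, T., Fern, A. and Hendrycks, D. (2018). Open category detection with PAC guarantees. *ICML*.
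- Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.
- Oliveira, D. A. B. and Saporito, Y. F. (2026). Class-conditional coverage from label proportions: PAC calibration without instance labels. arXiv:2612.06183.
- Sesia, M., Wang, Y. X. R. and Tong, X. (2023). Adaptive conformal classification with noisy labels. arXiv:2309.05092.
- Tong, X., Feng, Y. and Li, J. J. (2018). Neyman–Pearson classification algorithms and NP receiver operating characteristics. *Science Advances* 4.
- Yao, S., Rava, B., Tong, X. and James, G. (2021). Asymmetric error control under imperfect supervision: a label-noise-adjusted Neyman–Pearson umbrella algorithm. arXiv:2112.00314.
- Zhang, Q., Tian, Q. and Li, P. (2026). Neyman–Pearson multiclass classification under label noise via empirical likelihood. arXiv:2603.21623.

# Appendices

## A Extra Lemmas

We use two published inequalities, each valid for every $\ell>0$.

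- **Bernstein's inequality** (Boucheron et al., 2013, Theorem 2.10). Consider a sum of independent centered variables, each bounded by $w$ in absolute value, with total variance at most $V$. It exceeds $\sqrt{2V\ell}+w\ell/3$ with probability at most $e^{-\ell}$.
- **The Maurer–Pontil inequality** (2009, Theorem 10). Take $k\ge2$ i.i.d. variables in $[0,h]$, with variance $\varsigma^2$ and unbiased sample variance $\hat\varsigma^2$. Each of $\varsigma-\hat\varsigma$ and $\hat\varsigma-\varsigma$ exceeds $h\sqrt{2\ell/(k-1)}$ with probability at most $e^{-\ell}$.

Lemmas 2 and 3 are standard change-of-measure and line-crossing bounds, proved here in the forms we need.

**Lemma 2.** *Let $y\in[1/2,1)$. Suppose the corrupted distributions of a pair $Q$ satisfy $d\tilde Q_j=(1+h_j)\,d\tilde P_j$, with $|h_j|\le\eta$ and $\sum_j\tilde P_jh_j^2\le(1-\eta)y^2\kappa^2$. Then $\mathbb P_Q(E)\le\delta$ implies $\mathbb P_P(E)\le\delta^{(1-y)^2}$.*

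*Proof.* Put $\theta=1/y-1\in(0,1]$. The coefficients of the binomial series of $(1+h)^{-\theta}$ are nonincreasing in absolute value. So for $|h|\le\eta$,
$$(1+h)^{-\theta}\le1-\theta h+\frac{\theta(1+\theta)h^2}{2(1-\eta)}.$$
Let $Z=d\mathbb P_Q/d\mathbb P_P$. Since $\tilde P_jh_j=0$, independence gives $\mathbb E_PZ^{-\theta}\le\exp\{\theta(1+\theta)y^2L\}=\delta^{-(1-y)}$. Hölder's inequality applied to $\mathbf 1_E=(\mathbf 1_EZ)^{1-y}(Z^{-\theta})^y$ gives $\mathbb P_P(E)\le\delta^{1-y}\delta^{-y(1-y)}$. ∎

**Lemma 3.** *Let $S$ be the empirical distribution of $k$ i.i.d. draws from $F$. Let $0<v\le1$ and $\ell>0$. With probability at least $1-4e^{-\ell}$,*
$$|S\psi-F\psi|\le vF\psi+\|\psi\|\frac{\ell}{kv}\qquad\text{for all }\psi\in\Psi.$$

*Proof.* By integration over level sets, it suffices to treat indicators of upper half-lines in $T$. The quantile transform reduces these to uniform observations and intervals $[0,t]$, together with their left limits.

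Let $\Pi$ be a Poisson process of rate $k$ on $[0,1]$. For $\theta=\pm v$, the process $\exp\{\theta\Pi(t)-kt(e^\theta-1)\}$ is a nonnegative martingale with mean one. By the maximal inequality and $e^\theta-1\le\theta+\theta^2$, each of the events
$$E_\pm=\{\pm(\Pi(t)/k-t)>vt+\ell/(kv)\text{ for some }t\}$$
has probability at most $e^{-\ell}$.

Given $\Pi(1)=i$, the probability of $E_+$ is nondecreasing in $i$, and that of $E_-$ is nonincreasing. The integer $k$ is a median of the Poisson distribution with mean $k$ (Choi, 1994). Hence $\mathbb P(E_\pm\mid\Pi(1)=k)\le2e^{-\ell}$, which is the claim. ∎

**Lemma 4.** *For any value of $\kappa>0$, the supremum in (2) is attained. Suppose $\alpha<B<1$, and let $\phi^*$ be a maximizer. Put*
$$u=\frac{\kappa\phi^*}{\sigma(\phi^*)},\qquad \nu_j=\tilde P_ju,\qquad q=f_0+\sum_jc_j^2(u-\nu_j)\tilde f_j.$$
*Then $q$ is a probability density, and there is $\lambda\in[1-B,\,B/\alpha]$ such that, almost everywhere,*
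$$\phi^*=1\text{ on }\{f_1>\lambda q\},\qquad \phi^*=0\text{ on }\{f_1<\lambda q\}.\tag{5}$$
*Moreover, every classifier $\phi$ satisfies*
$$P_1\phi\le B+\lambda\Big(\int q\phi-\alpha\Big).\tag{6}$$

*Proof.* The feasible set is convex, closed and bounded in $L^2(P_0+P_1)$. It is therefore weakly compact, and a maximizer exists.

Since $\bar R(0)<\alpha$, Slater's condition holds. It gives $\lambda\ge0$ such that $\phi^*$ maximizes $P_1\phi-\lambda\bar R(\phi)$ over all classifiers, with $\lambda(\bar R(\phi^*)-\alpha)=0$. As $B<1$, we have $\lambda>0$, and so $\bar R(\phi^*)=\alpha$.

By (3), $\sigma(\phi^*)\ge\sigma_*(B-\alpha)>0$. Thus $\bar R$ is differentiable at $\phi^*$, with gradient $q$. The first-order condition is $\int(f_1-\lambda q)(\phi-\phi^*)\le0$ for all $\phi$. This gives (5). Since $\int q\phi^*=\bar R(\phi^*)=\alpha$, it also gives (6).

Clearly $\int q=1$. Where $\phi^*<1$, (5) gives $q\ge f_1/\lambda\ge0$. Where $\phi^*=1$, we have $u\ge\nu_j$ and hence $q\ge f_0$. Taking $\phi=0$ and $\phi=1$ in (6) gives the bounds on $\lambda$. ∎

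**Lemma 5.** *Under Assumptions 1 and 2, for every $P$ there is a pair $Q$ of probability distributions with $d\tilde Q_j=(1+h_j)\,d\tilde P_j$, $|h_j|\le\eta$ and $\sum_j\tilde P_jh_j^2\le\kappa^2$, such that*
$$Q_0\phi\le\alpha\quad\Longrightarrow\quad P_1\phi\le(1+3\eta)B.$$

*Proof.* If $\beta^*\le(1+3\eta)B$, take $Q=P$. Otherwise put $B'=(1+\eta)B$. Then $B'<\beta^*$ and $(1+\eta)\alpha\le B'\le1-\eta$.

The value of (2) is continuous in the penalty weight. Indeed, a classifier feasible for weight $\kappa_1$ becomes feasible for $\kappa_2$ after multiplication by $\alpha/(\alpha+K|\kappa_1-\kappa_2|)$. At weight zero the value is $\beta^*$. So some weight $\kappa'\in(0,\kappa)$ has value $B'$.

Take $\phi^*,u,\nu_j,q,\lambda$ from Lemma 4 for the weight $\kappa'$. Then $\eta\le\lambda\le B'/\alpha$ and $\sum_jc_j^2\operatorname{Var}_{\tilde P_j}(u)=\kappa'^2$. By (3) and $\tilde P_j\phi^*\le B'$,
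$$\nu_j\le\frac{\kappa B'}{\sigma_*(B'-\alpha)}\le\frac{C\kappa}{\eta}\le C\eta^3\le\frac{\eta^2}2.$$

*Construction.* Put $\bar u=\min(u,\eta^2)$, $\bar\nu_j=\tilde P_j\bar u$ and $h_j=c_j(\bar u-\bar\nu_j)$. Then $|h_j|\le K\eta^2\le\eta$. Truncation does not increase variance, so $\sum_j\tilde P_jh_j^2\le\kappa^2$. By (1), the measures $(1+h_j)\tilde P_j$ are the corrupted versions of signed measures $Q_0,Q_1$ of total mass one, with densities
$$q_0=f_0+\sum_jc_j^2(\bar u-\bar\nu_j)\tilde f_j,\qquad q_1=f_1+\sum_jc_jd_j(\bar u-\bar\nu_j)\tilde f_j.$$

*Nonnegativity of $q_0$.* Where $u\le\eta^2$, we have $q_0\ge q\ge0$, because $\bar\nu_j\le\nu_j$. Elsewhere $\bar u\ge\bar\nu_j$, so $q_0\ge f_0$.

*Nonnegativity of $q_1$.* Where $\phi^*=0$, we have $q_1\ge f_1$, because $c_jd_j\le0$. Where $\phi^*>0$, (5) gives
$$f_1\ge\lambda q\ge\eta q\ge\eta(1-f_1-C\eta^2).$$
There $f_1\ge\eta/3$, and hence $q_1\ge f_1-C\eta^2\ge0$.

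*The power bound.* Since $\nu_j\le\eta^2/2$, we have $u-\bar u\le(u-\nu_j)^2/(2\eta^2)$ pointwise. For every classifier $\phi$, therefore,
$$\int(q-q_0)\phi\le\sum_jc_j^2\tilde P_j(u-\bar u)\le\frac{\kappa^2}{2\eta^2}\le\eta\alpha.$$
If $Q_0\phi\le\alpha$, then (6) yields $P_1\phi\le B'+\lambda\eta\alpha\le(1+\eta)^2B\le(1+3\eta)B$. ∎

## B Proofs

### Proof of Theorem 1

Put $\beta=(1+4\eta)b^2/y^2$. We may assume $\beta<1$. Assumption 2 gives $\alpha\le C\eta^8\beta$.

Let $t_0=\inf\{t:P_1(T>t)\le\beta\}$ and $A=\{T\ge t_0\}$. Then $P_1(T>t_0)\le\beta\le P_1(A)$. On the event $E=\{P_1\hat\phi>\beta\}$ we have $\hat t<t_0$, so $\hat\phi=1$ on $A$.

Let $G=P_1(\cdot\mid A)$, whose density satisfies $g\le f_1/\beta$. Define
$$x=(1+\eta)\alpha,\qquad a_j=\frac{xc_jm_j(1-m_j)}{\sigma_*^2},\qquad x'=-\sum_jd_ja_j.$$
Then $\sum_jc_ja_j=x$, $x'\ge0$ and $x+x'\le C\alpha<\beta$. Consequently
$$Q_0=P_0+x(G-P_0),\qquad Q_1=P_1-x'(G-P_0)$$
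are probability distributions. By (1), $\tilde Q_j=\tilde P_j+a_j(G-P_0)$.

If $m_j=0$, then $h_j=0$. Otherwise $h_j=a_j(g-f_0)/\tilde f_j$ satisfies $|h_j|\le C\alpha/\beta\le\eta$, and
$$\tilde P_jh_j^2\le a_j^2\int\frac{g^2+f_0^2}{\tilde f_j}\le a_j^2\Big(\frac1{(1-m_j)\beta}+\frac1{m_j}\Big)\le\frac{a_j^2}{\beta m_j(1-m_j)}.$$
Summing over $j$ gives
$$\sum_j\tilde P_jh_j^2\le\frac{x^2}{\beta\sigma_*^2}=\frac{(1+\eta)^2}{1+4\eta}\,y^2\kappa^2\le(1-\eta)y^2\kappa^2.$$
On $E$ we have $Q_0\hat\phi\ge Q_0(A)\ge x>\alpha$. Validity gives $\mathbb P_Q(E)\le\delta$, and Lemma 2 finishes the proof. ∎

### Proof of Proposition 1

Put $\ell=L+\log8\le4L$ and $v=16K\ell/(n\alpha)\le1/2$. Let $S_j$ be the empirical distribution of sample $j$, and let $A_t=\{T>t\}$. Define
$$r_j(t)=v\tilde P_j(A_t)+\frac\ell{nv},\qquad \hat r_j(t)=vS_j(A_t)+\frac\ell{nv},$$
$$V(t)=\sum_j\big\{c_jS_j(A_t)+2|c_j|\hat r_j(t)\big\}.$$
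The rule is $\hat t=\inf\{t:V(t)\le\alpha\}$, with $\inf\emptyset=\infty$.

By Lemma 3, with probability at least $1-\delta$ we have $|S_j(A_t)-\tilde P_j(A_t)|\le r_j(t)$ for all $t$ and $j$. On this event $r_j\le2\hat r_j\le3r_j$, so
$$P_0(A_t)\le V(t)\le P_0(A_t)+4Kv\max_iP_i(A_t)+\alpha/4.$$
The first inequality and right-continuity give validity.

Now let $T$ be continuous and ordered. Choose $t$ with $P_1(A_t)=\min\{\beta^*/2,\ \alpha/(16Kv)\}$. By the Neyman–Pearson lemma, $\mathbf 1_{A_t}$ has the least type I error among classifiers of this power. Comparing it with a multiple of the oracle and with a constant gives $P_0(A_t)\le\min\{\alpha/2,P_1(A_t)\}$. Hence $V(t)\le\alpha$ and $\hat t\le t$. Finally, $\alpha/(16Kv)\ge b^2/C$. ∎

### Proof of Lemma 1

If $B=\alpha$, use the constant classifier. If $B=1$, a maximizer equals one almost everywhere on $\{f_1>0\}$. Replace it on $\{f_1=0\}$ by its $P_0$-average over that set. This preserves all means, does not increase either variance, and gives a nondecreasing function of $f_1$.

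Let $\alpha<B<1$. Use the notation of Lemma 4, and put $W=\sum_jc_j^2\tilde f_j=w_0f_0+w_1f_1>0$. Then
$$f_1-\lambda q=\lambda W(\xi-u),\qquad \xi=\frac{f_1/\lambda-f_0+\sum_jc_j^2\nu_j\tilde f_j}{W}.$$
By (5), $u$ equals $\xi$ clipped to $[0,\kappa/\sigma(\phi^*)]$. Since $f_1/W=\pi/w_1$ and $f_0/W=(1-\pi)/w_0$, the function $\xi$ is affine in $\pi$. Its slope must be positive. Otherwise $\phi^*$ would be nonincreasing in $f_1$, which would give $B=P_1\phi^*\le P_0\phi^*\le\alpha$. ∎

### Proof of Theorem 2

Take $Q$ from Lemma 5. Put $\rho=y\sqrt{1-\eta}$ and $Q'=(1-\rho)P+\rho Q$. The pair $Q'$ satisfies the conditions of Lemma 2. If $Q_0'\phi\le\alpha$, then $Q_0(\rho\phi)\le\alpha$, so
$$P_1\phi\le(1+3\eta)B/\rho\le(1+4\eta)B/y.$$
The event in the theorem therefore implies $Q_0'\hat\phi>\alpha$. By validity, it has probability at most $\delta$ under $Q'$. Apply Lemma 2. ∎

### Proof of Theorem 3

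*Validity.* Condition on the shape parts. The difference $P_0\hat\psi-\check P_0\hat\psi$ is a sum of independent centered terms bounded by $K\|\hat\psi\|/n_{\rm c}$, with total variance $\sigma^2(\hat\psi)/n_{\rm c}$. Apply Bernstein's inequality to this sum and the Maurer–Pontil inequality to each class, all with $\ell=L'$. With probability at least $1-\delta$,
$$P_0\hat\psi\le\check P_0\hat\psi+\sigma(\hat\psi)\sqrt{\frac{2L'}{n_{\rm c}}}+\frac{K\|\hat\psi\|L'}{3n_{\rm c}},\qquad \sigma(\hat\psi)\le\check\sigma(\hat\psi)+K\|\hat\psi\|\sqrt{\frac{2L'}{n_{\rm c}-1}}.$$
These imply $P_0\hat\psi\le U$, and hence $P_0\hat\phi\le\alpha$.

For the power bound, consider the population version of step 2:
$$\beta=\sup\{P_1\psi:\psi\in\Psi,\ \bar R(\psi)\le\alpha,\ \|\psi\|P_1\psi\le H\}.\tag{7}$$
The constant $\alpha$ is feasible, so $\beta\ge\alpha$.

*Step 1: the cost of the extra constraint.* Suppose $\bar R(\phi)\le\alpha$. Then $\operatorname{Var}_{\tilde P_0}(\phi)\le\alpha^2/\kappa^2$, and $\tilde P_0\phi\le b$ by (4). Therefore
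$$P_1\phi^2\le\frac{\tilde P_0\phi^2}{1-m_0}\le\frac{Cn\alpha^2}L.\tag{8}$$
Suppose also that $\phi\in\Psi$ and $p=P_1\phi>0$. Put
$$h=\frac{n\alpha^2}{\eta Lp},\qquad \omega=\min\{1,\sqrt{\eta^5L}\},\qquad \psi=\omega\min(\phi,h).$$
Then $\bar R(\psi)\le\alpha$ and $\|\psi\|P_1\psi\le\omega^2hp\le H$. Also $P_1\psi\ge\omega(p-P_1\phi^2/h)\ge\omega(1-C\eta)p$. Thus
$$\beta\ge(1-C\eta)\,\omega B_T.\tag{9}$$

*Step 2: uniform deviations.* For $\psi\in\Psi$, define
$$N(\psi)=\frac{P_0\psi+P_1\psi}\beta+\frac{\beta\|\psi\|}H,$$
and define $\hat N$ in the same way with $\hat P_i$ in place of $P_i$. Apply Lemma 3 to the empirical distributions $S_j$ of the shape parts, with $v=\eta\alpha/\beta$ and $\ell=1/\eta$. Note that $\ell/(n_{\rm s}v)\le\eta\alpha\beta/H$. So, with probability at least $1-8e^{-1/\eta}$,
$$|S_j\psi-\tilde P_j\psi|\le\eta\alpha N(\psi)\qquad\text{for all }\psi\in\Psi,\ j=0,1.$$

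We work on this event. Since $\psi^2\in\Psi$ and $N(\psi^2)\le N(\psi)$, each variance is estimated to within $3\eta\alpha N(\psi)$. Using $|\hat\sigma-\sigma|\le|\hat\sigma^2-\sigma^2|^{1/2}$ and $\kappa^2\le\eta\alpha$, we obtain
$$|\hat P_i\psi-P_i\psi|\le C\eta\alpha N(\psi),\qquad |\hat R(\psi)-\bar R(\psi)|\le C\eta\alpha(1+N(\psi)).\tag{10}$$
As $\alpha\le\beta$, the first bound gives $N\le\hat N+C\eta N$. Hence $N\le2\hat N$.

*Step 3: the selected shape.* Take $\psi$ feasible in (7) with $P_1\psi\ge(1-\eta)\beta$. Then $N(\psi)\le4$. By (10), $\psi/(1+C\eta)$ is feasible in step 2 of the algorithm. It follows that $\hat P_1\hat\psi\ge(1-C\eta)\beta\ge\beta/2$.

Put $\psi'=\min\{1,2\beta/\hat P_1\hat\psi\}\,\hat\psi$. This function is also feasible in step 2, and $\hat P_1\psi'\in[\beta/2,2\beta]$. Therefore $\hat P_0\psi'\le\alpha$ and $\|\psi'\|\le2H/\beta$. These give $\hat N(\psi')\le5$ and $N(\psi')\le10$.

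By (10), $\psi'/(1+C\eta)$ is feasible in (7). Hence $\hat P_1\psi'\le(1+C\eta)\beta<2\beta$, which forces $\psi'=\hat\psi$. We conclude that
$$P_1\hat\psi\ge(1-C\eta)\beta,\qquad \bar R(\hat\psi)\le(1+C\eta)\alpha,\qquad \sigma^2(\hat\psi)\le C\|\hat\psi\|(P_0\hat\psi+P_1\hat\psi)\le CH.\tag{11}$$

*Step 4: certification.* By (11), $\sigma(\hat\psi)/\sqrt n\le C\eta^2\alpha$. Chebyshev's inequality gives $\check P_0\hat\psi\le P_0\hat\psi+\eta\alpha$, except with probability $C\eta^2$. The Maurer–Pontil inequality gives $\check\sigma(\hat\psi)\le\sigma(\hat\psi)+C/\sqrt{\eta n}$, except with probability $2e^{-1/\eta}$. Moreover, $\sqrt{2L'/n_{\rm c}}\le(1+C\eta)\kappa+C/\sqrt n$. Together these give
$$U\le(1+C\eta)\bar R(\hat\psi)+\eta\alpha+\frac{C\sigma(\hat\psi)}{\sqrt n}+\frac{CL}{\eta n}\le(1+C\eta)\alpha.$$
Thus $P_1\hat\phi\ge(1-C\eta)\beta$. The total failure probability is at most $10e^{-1/\eta}+C\eta^2\le\eta$. Combining this with (9) proves the theorem. ∎

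### Proof of Proposition 2

Each set $\{T\in J_i\}$ has $\tilde P_0$-mass distributed as $\mathrm{Beta}(1,n)$. With probability at least $1-\delta$, all these masses are at most $\log((n+1)/\delta)/n$. Since $0<m_0<1$, the sample size condition then bounds their $P_0$- and $P_1$-masses by $w=\eta^2\alpha/(4L)$.

Condition on such data. For $j=0,1$, the variable $P_j(\hat A)$ is a sum of independent terms in $[0,w]$. Let $\mu_j$ be its mean. By Bernstein's inequality, each one-sided deviation exceeds
$$\sqrt{2w\mu_jL}+wL/3\le\eta\mu_j+\eta\alpha/4$$
with probability at most $\delta$.

When $P_0\hat\phi\le\alpha$, we have $\mu_0\le(1-2\eta)\alpha$, so $(1+\eta)\mu_0+\eta\alpha/4\le\alpha$. This and the validity of Algorithm 1 prove the first claim. The oscillations of the monotone function $g$ over the intervals sum to at most one. Hence $\mu_1\ge(1-2\eta)(P_1\hat\phi-w)$, which gives the second claim. ∎

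### Proof of Corollary 1

The stated $\eta$ tends to zero, satisfies Assumption 2 eventually, and has $\eta^5L\ge1$. Parts 1 and 2 follow from Theorems 1 and 2 with $y=1-L^{-1/4}$. Part 3 follows from Theorem 3 and Lemma 1.

For Algorithm 2, scaling shows that replacing $\delta$ by $\delta/3$ multiplies $B$ by at least $\sqrt{L/L'}\to1$. Apply Theorem 3 and Proposition 2, and use $\alpha\le B$. ∎

### Proof of Proposition 3

Put $\gamma(z)=(\sqrt z-\sqrt r)_+^2$. The function $2z-1-\gamma(z)$ is strictly increasing and vanishes at $s_*$. For $A_z=(\sqrt{2z\log n},\infty)$, Gaussian tail bounds give
$$P_0(A_z)=n^{-z+o(1)},\qquad P_1(A_z)=n^{-\gamma(z)+o(1)}.$$
Thus $\beta^*=n^{-\gamma(s)+o(1)}$. Since $b^2\asymp n^{1-2s}$, the claims about $\min(\beta^*,b^2)$ follow.

Let $s>s_*$ and $A=A_{s_*}$. Then
$$\bar R(\mathbf 1_A)\le P_0(A)+C\kappa\sqrt{P_1(A)}=n^{-s_*+o(1)}.$$
So a multiple $n^{s_*-s-o(1)}\mathbf 1_A$ is feasible in (2), and its power is $n^{1-s-s_*+o(1)}$.

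If $r\ge1/2$, the matching upper bound is $B\le b$. If $r<1/2$, the likelihood ratio outside $A$ is at most $n^{s_*-\gamma(s_*)}=n^{1-s_*}$. By the Cauchy–Schwarz inequality and (8), every feasible $\phi$ then satisfies
$$P_1\phi\le\sqrt{P_1(A)\,P_1\phi^2}+n^{1-s_*}\alpha\le n^{1-s-s_*+o(1)}.\qquad∎$$

### Proof of Proposition 4

Let $P^\circ$ be the pair in Example 1. We have $\chi^2(\tilde P_j,\tilde P_j^\circ)\le Cx_n^2$ and $nx_n^2\to0$. So the total variation distance between the laws of the data under $P$ and $P^\circ$ tends to zero.

Also $P_0\hat\phi\ge x_nP_1\hat\phi$ and $x_n/\alpha\to\infty$. It therefore suffices to show that, for every $\zeta>0$, there is $u_0>0$ with
$$\liminf_n\mathbb P_{P^\circ}(P_1\hat\phi\ge u_0/2)\ge1-\zeta.\tag{12}$$

Work under $P^\circ$, and put $\rho=1-m_0$. For $t\in[1,2]$ we have $D(t)=\tilde P_0^\circ(T>t)=\rho(2-t)$. For fixed $u\in(0,1)$, let $k(u)=n-\lfloor n\rho u\rfloor$. Then $t_{(k(u))}\to2-u$ in probability, and
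$$\alpha_{k(u),\delta}=\rho u+z_\delta\sqrt{\rho u(1-\rho u)/n}+o(n^{-1/2}),$$
where $z_\delta$ is the upper $\delta$-quantile of the standard normal distribution.

Apply the central limit theorem for sample quantiles to the threshold sample. Conditionally on that sample, apply the multivariate central limit theorem to $\hat D$. Jointly over any finite set of values of $u$, this gives
$$\sqrt n\,\big\{\alpha_{k(u),\delta}-\hat D(t_{(k(u))})\big\}\ \Rightarrow\ Z(u)=z_\delta\sqrt{\rho u(1-\rho u)}+\mathbb G(u).$$
Here $\mathbb G$ is a nonzero linear combination of three independent Brownian bridges, evaluated at $\rho u$, $\rho u$ and $(1-m_1)u$. Thus $\mathbb G$ is a positive multiple of a Brownian motion plus a random linear function of $u$.

By the law of the iterated logarithm at zero and path continuity, almost surely $Z(u)<0$ for some rational $u\in(0,1)$. So there is a finite set $F\subset(0,1)$ with $\mathbb P(\min_FZ<0)\ge1-\zeta$. By the portmanteau theorem, with lower limiting probability at least $1-\zeta$, some $u\in F$ satisfies $\alpha_{k(u),\delta}-\hat D(t_{(k(u))})<0$. For that $u$ we have $k^*\le k(u)$, so the power is at least $u-o_{\mathbb P}(1)$. This proves (12) with $u_0=\min F$. ∎
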